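\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adv}{\mathtt{adv}}
\newcommand{\score}{\mathtt{score}}
\tcbset{rounded corners, colback=white, boxrule=1.5pt, arc=5pt}

\title{List Linear Classification and the Limits of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction when the revealed label is only promised to be among the $k$ highest scoring labels of an unknown linear classifier. For $k=1$ this is a linear program, and the Perceptron solves it. We prove that for $k\geq2$ the problem has no small convex formulation, whatever features, loss and decoding rule are used, and even if the learner may answer with lists much longer than $k$. In $\R^d$, every convex formulation with lists of size at most $ckd$ has dimension $2^{\Omega(d)}$.

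With margin $\gamma$ there is a threshold at list size $(k/\gamma)^{2/3}$. Above it, a new variant of the Perceptron makes $O(1/\gamma^2)$ mistakes. Polynomially below it, every convex formulation has superpolynomial size. The obstacle is not statistical: lists of size exactly $k$ suffice for $O(k\log(2k)/\gamma^2)$ mistakes. This is optimal up to the logarithm, and improves on the list Perceptron bound of Moran, Sharon, Tsubari and Yosebashvili. For slowly growing $k$ we rule out all efficient learners, assuming subexponential hardness of learning with errors.
\end{abstract}

\section{Introduction}

The main reason to predict a list is that an instance can have several acceptable labels. A viewer would enjoy any of a few movies, and we observe only the one she happened to choose. The simplest model of this situation gives every label a linear score and declares the $k$ highest scoring labels acceptable.

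The information-theoretic side of list prediction is well understood. Moran, Sharon, Tsubari and Yosebashvili~\cite{MSTY} characterized online list learnability, Charikar and Pabbaraju~\cite{CP} did so in the PAC model, and Pabbaraju~\cite{Pab} sharpened the sample complexity. The algorithmic side is much less clear, even for linear scores. The list Perceptron of~\cite{MSTY} is efficient and makes at most $k(k+1)/\gamma^2$ mistakes, but its analysis assumes that the revealed label is always the \emph{single} best one. So it does not cover ambiguous data.

In practice one minimizes a convex surrogate for the top-$k$ error, such as the cross-entropy or the top-$k$ hinge losses of Lapin, Hein and Schiele~\cite{LHS}. Over all measurable predictors, suitable convex surrogates are consistent~\cite{YK,FFGT}. Yang and Koyejo~\cite{YK} asked whether surrogate minimization finds a perfect \emph{linear} top-$k$ classifier when there is one. They showed that the cross-entropy can fail and that two non-convex losses succeed. This leaves open that a better convex loss, richer features, or somewhat longer lists would repair the problem.

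\begin{tcolorbox}
\begin{center}Guiding Questions\end{center}
\begin{itemize}
\item Is there a Perceptron theorem, or any small convex formulation, for linear classification with $k$ acceptable labels?
\item Can longer lists buy tractability? How long must they be?
\end{itemize}
\end{tcolorbox}

\subsection{Our Contribution}

Throughout, $k$ is the number of acceptable labels and $\ell$ is the size of the learner's lists.

\paragraph{No Margin (Theorem~\ref{thm:nomargin}).}
We consider every way of encoding examples as convex constraints on a parameter vector. For $k=1$ there is such an encoding with $d$ parameters per label. For $k=2$ we show that $2^{\Omega(d)}$ parameters are needed, even if there are $\Omega(d)$ labels and the learner only has to rule out one of them.

\paragraph{The Margin Threshold (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
With margin $\gamma$, we determine up to a subpolynomial factor the list size at which convex methods start to work. It is
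\[\ell^\star=\max\bigl\{k,\,(k/\gamma)^{2/3}\bigr\}.\]
For $\ell\geq10\ell^\star$, an efficient Pairwise List Perceptron makes at most $48/\gamma^2$ mistakes. For $2\leq k\leq\ell\leq\gamma^{\varepsilon}\ell^\star$, every convex formulation has size superpolynomial in $1/\gamma$. This includes formulations in infinite-dimensional kernel spaces. As a consequence, the standard convex losses, over any polynomial-size feature map, are minimized by the zero predictor on some noise-free distribution (Corollary~\ref{cor:surrogate}).

\paragraph{General Learners (Theorems~\ref{thm:mistakes} and~\ref{thm:lwe}).}
Without computational restrictions, ambiguity is essentially free. With lists of size $k$ the optimal mistake bound is $\widetilde\Theta(k)/\gamma^2$ for deterministic learners and $\Theta(\log(2k)/\gamma^2)$ for randomized ones, whether or not the revealed label is the best one. In particular the guarantee of the list Perceptron is not optimal, a question raised in~\cite[Section~5]{MSTY}. In contrast, under a lattice assumption no efficient learner exists when $k$ grows slowly, even with lists of size superexponential in $k$.

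\paragraph{Closest Earlier Work.}
With three labels and $k=2$, the instances on which a given label is unacceptable form an intersection of two halfspaces. Hence, through Lemma~\ref{lem:linear} below, the case $k=\ell=2$ of our dimension bounds is already covered by sign-rank bounds for such intersections. These are the quasipolynomial bound of Bun, Mande and Thaler~\cite{BMT}, which holds with a margin, and the recent exponential bound of Bun and Juvekar~\cite{BJ}. Those works do not address longer lists. Our contribution is that the obstruction persists for polynomially long lists, and that we locate where it ends.

Our notion of a convex formulation is a list analogue of the exact reductions of Chornomaz, Moran and Waknine~\cite{CMW}. Daniely, Linial and Shalev-Shwartz~\cite{DLS} proved limitations of convex methods for margin halfspaces in the agnostic setting; our data are realizable.

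We stress that for fixed $k$ our lower bounds concern convex methods only. For two halfspaces, non-convex algorithms are known to beat the dimension bound~\cite{APS} (see also~\cite{Two}), although we know of no polynomial-time algorithm.

\subsection{Organization}
Section~\ref{sec:def} defines the learning problem and convex models. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:future} lists open problems.

\section{Definitions and Background}\label{sec:def}

Instances lie in the unit ball of $\R^d$, the label set is $[L]$, and $1\leq k<L$. In each round an $\ell$-list learner receives an instance, predicts $\ell$ labels, and then sees the revealed label. It makes a mistake if that label is not in its list. Mistakes of randomized learners are counted in expectation. A pattern class is a family of finite sequences of examples that is closed under taking subsequences~\cite{MSTY}.

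\paragraph{Top-$k$ Patterns.}
Let $W$ be a matrix with rows $w_1,\ldots,w_L\in\R^d$ and Frobenius norm $\|W\|\leq1$, and let $0<\gamma\leq1$. We say that $W$ \emph{accepts} $(x,y)$ with margin $\gamma$ if
\[(w_y-w_j)\cdot x\geq\gamma\quad\text{for all $j\in[L]$, with at most $k$ exceptions.}\]
The label $j=y$ is always one of the exceptions. The class $\Pat_{k,\gamma}$ consists of the sequences whose examples are all accepted by a single $W$. Its margin-free version is $\Pat_{k,0}=\bigcup_{\gamma>0}\Pat_{k,\gamma}$. The list Perceptron of~\cite{MSTY} learns the subclass $\Pat^{\rm sep}_{k,\gamma}$, in which $W$ must also give each revealed label the strictly highest score.

\paragraph{Convex Models.}
The following definition covers any method that turns examples into convex constraints.

\begin{definition}[Convex Models]
A \emph{convex $\ell$-list model} for a pattern class $\Pat$ assigns to each example a convex subset $K(x,y)$ of a real Hilbert space $V$, so that:
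\begin{enumerate}
\item[(i)] for each sequence in $\Pat$, the sets assigned to its examples have a common point;
\item[(ii)] for each $x$ and each $v\in V$, at most $\ell$ labels $y$ satisfy $v\in K(x,y)$.
\end{enumerate}
The model has \emph{margin} $\beta\in(0,1]$ if the point in (i) can be taken in the unit ball, and (ii) remains true with $\operatorname{dist}(v,K(x,y))<\beta$ in place of $v\in K(x,y)$. Its \emph{size} is $\dim V$, or $\min\{\dim V,\beta^{-2}\}$ if it has margin $\beta$.
\end{definition}

Each $v$ defines the list predictor $x\mapsto\{y:v\in K(x,y)\}$, and finding a consistent predictor is a convex feasibility problem. The dimension governs cutting-plane methods. The margin governs Perceptron-type methods: starting at $0$ and projecting onto a violated constraint after each mistake gives a mistake bound of $\beta^{-2}$. No continuity or computability is required of $K$.

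For example, take any loss that is convex in the parameters, upper bounds the list error of some decoding rule, and can be made smaller than $1$ on all the examples of each sequence in $\Pat$. Its sublevel sets form a convex model. The analysis in~\cite{MSTY} uses the model for $\Pat^{\rm sep}_{k,\gamma}$ in which $K(x,y)$ is the set of all $W$ with $\sum_{j\in P}(w_y-w_j)\cdot x\geq\gamma$ for every $k$-set $P\not\ni y$. For $k=1$ this is also a model for $\Pat_{1,\gamma}$.

\section{Results}\label{sec:results}

\subsection{Warmup: Optimal Mistake Bounds}

\begin{theorem}[Mistake Bounds]\label{thm:mistakes}
The class $\Pat_{k,\gamma}$ has a randomized $k$-list learner with mistake bound $4\ln(2k)/\gamma^2$, and a deterministic one with mistake bound $4(k+1)\ln(2k)/\gamma^2$.

Conversely, let $L=k+1$ and $\gamma\leq1/2$, and let $d$ be large enough. Then already on $\Pat^{\rm sep}_{k,\gamma}$, randomized $k$-list learners can be forced to make $\Omega(\ln(2k)/\gamma^2)$ mistakes, and deterministic ones $\Omega(k/\gamma^2)$.
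\end{theorem}

These learners maintain exponentially many hypotheses. The remaining results ask whether this can be avoided.

\subsection{No Margin}

\begin{theorem}[Exponential Lower Bound]\label{thm:nomargin}
There is an absolute constant $c>0$ such that the following holds. If $2\leq k\leq\ell\leq ckd$ and $L\geq\ell+\lfloor k/2\rfloor$, then every convex $\ell$-list model for $\Pat_{k,0}$ has dimension at least $2^{cd}$.
\end{theorem}

For $k=2$ the range of $\ell$ is optimal up to the constant. Indeed, suppose $L\geq2d+3$. By the centerpoint theorem there is a convex combination $z=\sum_y\lambda_yw_y$ such that, for every $x$, at least three labels $j$ have $w_j\cdot x\geq z\cdot x$. So accepted examples satisfy $(w_y-z)\cdot x>0$. On a finite sequence we may perturb the $\lambda_y$ to be positive. The vectors $u_y=\lambda_y(w_y-z)$ then show that $K(x,y)=\{(u_j)_j:\sum_ju_j=0,\ u_y\cdot x>0\}$ is a convex $(L-1)$-list model of dimension $dL$.

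\subsection{The Margin Threshold}

\subsubsection{Long Lists}

When the revealed label is not the best one, a single rival may beat it by much more than $\gamma$. This cancels its lead over many other rivals, and the usual Perceptron analysis breaks down. However, only labels with long weight vectors can cause large differences, and there are few of them. The algorithm in Figure~\ref{fig:alg} has an extra parameter vector for each pair of labels, which allows it to neutralize those labels without knowing which they are.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}{\bf Pairwise List Perceptron}\end{center}
\textbf{Parameter:} list size $\ell<L$.

\textbf{Initialize:} $v_y=0\in\R^{d+1}$ for each label, and $u_{yj}=-u_{jy}=0\in\R^d$ for each pair of labels.

For each round:
\begin{enumerate}
\item Receive $x$. For $y\neq j$ let $\adv(y,j)=(v_y-v_j)\cdot(x,1)+\sqrt\ell\,u_{yj}\cdot x$.
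\item Let $P_y$ consist of the $\ell$ labels $j\neq y$ with the smallest $\adv(y,j)$, and let $\score(y)=\frac1\ell\sum_{j\in P_y}\adv(y,j)$.
\item Predict a list of size $\ell$ that contains all labels with positive score.
\item Receive $y$. On a mistake, add $(x,1)$ to $v_y$, and for each $j\in P_y$:
\begin{itemize}
\item subtract $(x,1)/\ell$ from $v_j$;
\item add $x/\sqrt\ell$ to $u_{yj}$, keeping $u_{jy}=-u_{yj}$.
\end{itemize}
\end{enumerate}
\end{tcolorbox}
\caption{Pairwise List Perceptron}\label{fig:alg}
\end{figure}

\begin{theorem}[Above the Threshold]\label{thm:upper}
Let $10\ell^\star\leq\ell<L$. The Pairwise List Perceptron makes at most $48/\gamma^2$ mistakes on every sequence in $\Pat_{k,\gamma}$, using $O(L^2d)$ arithmetic operations per round. Moreover, $\Pat_{k,\gamma}$ has a convex $\ell$-list model with dimension $O(L^2d)$ and margin $\gamma/8$.
\end{theorem}

\subsubsection{Short Lists}

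\begin{theorem}[Below the Threshold]\label{thm:lower}
There are absolute constants $c,\Delta_0>0$ such that the following holds. Let $2\leq k\leq\ell$, $L\geq\ell+\lfloor k/2\rfloor$ and $d\geq\gamma^{-3}$. If $\Delta=\ell^\star/\ell\geq\Delta_0$, then every convex $\ell$-list model for $\Pat_{k,\gamma}$ has size at least
\[\gamma^2\exp\Bigl(c\,\frac{\ln^2\Delta}{\ln\ln\Delta}\Bigr).\]
\end{theorem}

For fixed $\varepsilon>0$ and $\ell\leq\gamma^\varepsilon\ell^\star$, the bound is $(1/\gamma)^{\Omega(\ln(1/\gamma)/\ln\ln(1/\gamma))}$. It is nearly attained with lists of size exactly $k$.

\begin{prop}\label{prop:quasi}
The class $\Pat_{k,\gamma}$ has a convex $k$-list model of dimension $(dL)^{O(k^3\ln(2/\gamma))}$.
\end{prop}

Thus for fixed $k\geq2$, and for $d,L$ polynomial in $1/\gamma$ and as in Theorem~\ref{thm:lower}, there are two regimes. Throughout $k\leq\ell\leq\gamma^{-2/3+\varepsilon}$ the smallest model has size $\exp(\widetilde\Theta(\ln^2(1/\gamma)))$. From $\ell=O(\gamma^{-2/3})$ onward it has size $O(\gamma^{-2})$.

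\subsection{Convex Surrogate Losses}

Call a loss $\Phi:\R^L\times[L]\to\R$ \emph{balanced} if it is convex in its first argument and $s=0$ minimizes $\sum_y\Phi(s,y)$. By averaging over permutations, every convex loss that is invariant under relabeling and under adding a constant to all scores is balanced. This includes the cross-entropy and the convex top-$k$ hinge losses of~\cite{LHS}.

\begin{corollary}[Failure of Convex Surrogates]\label{cor:surrogate}
Let $\Phi$ be balanced and let $\varphi$ be any map from instances to $\R^N$. Assume one of the following:
\begin{enumerate}
\item $\gamma=0$, $3\leq L\leq cd$ and $L(N+1)<2^{cd}$, with $c$ as in Theorem~\ref{thm:nomargin};
\item $3\leq L\leq\gamma^{-2/3+\varepsilon}$, $N\leq\gamma^{-C}$ and $d\geq\gamma^{-3}$, where $\gamma>0$ is small enough given $\varepsilon,C>0$.
\end{enumerate}
Then there is a distribution on the examples of a sequence in $\Pat_{2,\gamma}$ under which the label is uniform and $U=0$ minimizes $\E\,\Phi(U\varphi(x),y)$ over $U\in\R^{L\times N}$.
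\end{corollary}

On this distribution a linear classifier has top-$2$ error zero, while the minimizer $U=0$ is no better than a random list.

\subsection{General Learners}

We use the subexponential hardness of learning with errors (LWE), in its version with binary secrets. See~\cite{BLPRS} for its relation to standard LWE and to worst-case lattice problems.

\begin{assumption}\label{ass:lwe}
For every $b<1$ there are an odd modulus $21\leq q\leq\mathrm{poly}(N)$ and an error distribution on the integers in $[-q/10,q/10]$ with the following property. Let $s\in\{0,1\}^N$ be uniform. No algorithm running in time $2^{N^b}$ distinguishes, with advantage $1/2$ for all large $N$, independent samples $(a,\ a\cdot s+e\bmod q)$ with $a$ uniform in $\mathbb Z_q^N$ from uniform samples in $\mathbb Z_q^{N+1}$.
\end{assumption}

\begin{theorem}[Hardness]\label{thm:lwe}
Under Assumption~\ref{ass:lwe}, for every $\delta\in(0,1)$ there is a family of parameters with
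\[\gamma\to0,\qquad d,L\leq1/\gamma,\qquad k\leq\ln^\delta(1/\gamma),\qquad L\geq\exp\bigl(\ln^{1-\delta}(1/\gamma)\bigr),\]
for which no $\lfloor L/2\rfloor$-list learner for $\Pat_{k,\gamma}$ has both its mistake bound and its time per round polynomial in $1/\gamma$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Optimal Mistake Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
For the upper bounds we use the branching technique of Auer and Long~\cite{AL}. Maintain a weighted collection of matrices, starting with the zero matrix of weight $1$. Each matrix $U$ proposes the $k$ labels with the highest scores in $Ux$. If its proposal misses $y$, replace it by the $k$ matrices $U+(e_y-e_j)x^\top$, where $j$ ranges over the proposal. Give each of them $1/(2k)$ times the weight of $U$.

Each such step increases $\|U\|^2$ by at most $2$, since $(Ux)_y\leq(Ux)_j$. At most $k-1$ labels other than $y$ are exceptions, so for one of the $k$ choices $\ip UW$ increases by at least $\gamma$. After $r$ such choices we have $r\gamma\leq\sqrt{2r}$. Hence some matrix always has weight at least $(2k)^{-2/\gamma^2}$. If a fraction $f_t$ of the weight misses in round $t$, the total weight is multiplied by $1-f_t/2$. Therefore $\sum_tf_t\leq4\ln(2k)/\gamma^2$.

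The randomized learner samples a proposal by weight, and errs with probability $f_t$. The deterministic learner predicts the $k$ labels proposed by the largest fractions of the weight. These fractions sum to $k$ over all labels, so an omitted label has fraction at most $k/(k+1)$. Thus $f_t\geq1/(k+1)$ on each mistake.

For the lower bounds, play $m=\lfloor1/(4\gamma^2)\rfloor$ phases. In round $t$ of phase $i$ present $(e_i+e_t')/\sqrt2$, where all the $e_i,e'_t$ are orthonormal and $e'_t$ is used only once. Suppose that in each phase $i$ some label $b_i$ is never revealed. Give $w_{b_i}$ the coefficient $-\sqrt2\gamma$ on $e_i$, give $w_{y_t}$ a tiny positive coefficient on $e_t'$, and set all other coefficients to zero. This shows that the sequence is in $\Pat^{\rm sep}_{k,\gamma}$.

The learner omits one label per round. Against a deterministic learner, reveal the omitted label for $k$ rounds in each phase. Against a randomized learner, let $u$ be the number of labels not yet revealed in the phase. If the omitted label is among them with probability at least $1/2$, reveal the likeliest of them, at expected cost at least $1/(2u)$. Otherwise reveal the likeliest of the other labels, at cost at least $1/(2k)$. End the phase once its cost reaches $\frac12\sum_{u=2}^{k+1}1/u=\Omega(\ln(2k))$. This happens after a bounded number of rounds, and at the latest when $u$ drops to $1$.
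\end{proof}

\subsection{Pairwise List Perceptron}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\ell+1$ labels had positive scores, the sum of $\adv(y,j)$ over all ordered pairs among them would be positive. It is zero by antisymmetry, so the prediction is well defined.

Collect the $v_y$ and the $u_{yj}$ with $y<j$ into one vector $\Theta$. For an $\ell$-set $P\not\ni y$, write $\frac1\ell\sum_{j\in P}\adv(y,j)=\ip\Theta{\phi(x,y,P)}$. Then $\|\phi(x,y,P)\|^2\leq2(1+1/\ell)+1\leq4$. On a mistake the algorithm adds $\phi(x,y,P_y)$, which has nonpositive inner product with $\Theta$. So $\|\Theta\|^2\leq4M$ after $M$ mistakes.

We now define a comparator $\Theta^\star$ from a matrix $W$ that accepts the sequence. Let $\lambda=\max\{\gamma,(\gamma/k)^{1/3}\}$, so that $k\lambda=\gamma\ell^\star$. Call $y$ \emph{heavy} if $\|w_y\|>\lambda$, and \emph{light} otherwise. The number $m$ of heavy labels is at most $\lambda^{-2}\leq\min\{\gamma^{-2},\ell^\star\}$. Set $v_y=(w_y,0)$ for light $y$, and $v_y=(0,\gamma)$ for heavy $y$. Set $u_{yj}=w_j/\sqrt\ell$ when $y$ is heavy and $j$ is light, and $u_{yj}=0$ when they have the same type. Then $\|\Theta^\star\|^2\leq1+m\gamma^2+m/\ell\leq3$, and under $\Theta^\star$,
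\[\adv(y,j)=\begin{cases}
(w_y-w_j)\cdot x&\text{if both are light,}\\
\gamma&\text{if only $y$ is heavy,}\\
-\gamma&\text{if only $j$ is heavy,}\\
0&\text{if both are heavy.}
\end{cases}\]
Let $(x,y)$ be accepted. Each heavy $j$ has $\adv(y,j)\geq-\gamma$. Each of the at most $k$ light exceptions has $\adv(y,j)\geq-2\lambda$. All other $j$ have $\adv(y,j)\geq\gamma$. So for every $\ell$-set $P\not\ni y$,
\[\sum_{j\in P}\adv(y,j)\geq\gamma\ell-2\gamma m-k(\gamma+2\lambda)\geq\gamma(\ell-5\ell^\star)\geq\gamma\ell/2.\]
It follows that $M\gamma/2\leq\ip\Theta{\Theta^\star}\leq\sqrt{12M}$, which gives $M\leq48/\gamma^2$.

Finally, $\score(y)$ is a concave and $2$-Lipschitz function of $\Theta$. Let $K(x,y)$ be the set on which it is at least $\gamma/4$. The point $\Theta^\star/2$ witnesses (i). Points at distance less than $\gamma/8$ from $K(x,y)$ give $y$ a positive score, which proves (ii) with margin $\gamma/8$.
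\end{proof}

\subsection{From Convex Models to Bilinear Forms}\label{sec:linear}

Both lower bounds start with the same two steps. The first reduces to $k=2$. Put
\[h=\lfloor k/2\rfloor\geq k/3,\qquad n=\lfloor\ell/h\rfloor+1,\qquad\text{so that}\qquad\ell<nh\leq\min\{L,2\ell\}.\]
Fix $n$ disjoint blocks of $h$ labels each. For $A\in\R^{n\times d}$ with $\|A\|\leq1$, let $W(A)$ give every label in block $i$ the $i$th row of $A/\sqrt h$, and give all other labels the zero vector. Call $s\in\R^n$ \emph{$(i,\theta)$-good} if $s_i\geq\theta$, and $s_i-s_j\geq\theta$ for all but at most one $j\neq i$. If $Ax$ is $(i,\theta)$-good, then $W(A)$ accepts $(x,y)$ with margin $\theta/\sqrt h$ for every $y$ in block $i$, since there are at most $2h\leq k$ exceptions.

The second step replaces convex sets by halfspaces, as~\cite{CMW} do for binary classes. We then normalize using Forster's theorem~\cite{For}: if $Z\subset\R^r$ is finite, $|Z|\geq r$, and every $r$ of its vectors are linearly independent, then there is an invertible $T$ such that the unit vectors $\hat z=Tz/\|Tz\|$ satisfy $\frac1{|Z|}\sum_{z\in Z}\hat z\hat z^\top=\frac1rI$.

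\begin{lemma}\label{lem:linear}
Let $\theta>0$ and $0\leq\gamma\leq\theta/\sqrt h$, and suppose $\Pat_{k,\gamma}$ has a convex $\ell$-list model. Let $\A$ and $X$ be finite subsets of the unit balls of $\R^{n\times d}$ and $\R^d$. Then there are Euclidean vectors $\psi(A)$ and $u_i(x)$ of norm at most $1$ such that the functions $p_i(A,x)=\ip{\psi(A)}{u_i(x)}$ on $\A\times X$ satisfy
\[\sum_{i=1}^np_i=0,\qquad p_i(A,x)>0\ \text{ whenever $Ax$ is $(i,\theta)$-good.}\]
They can be chosen to satisfy either one of the following, when it applies.
\begin{enumerate}
\item[(a)] If the model has dimension $N<|\A|$, then $\E_A\sum_ip_i(A,x)^2=\frac1{N+1}$ for every $x$, where $A$ is uniform in $\A$.
\item[(b)] If the model has margin $\beta$, then $p_i(A,x)\geq\frac\beta{2n}$ whenever $Ax$ is $(i,\theta)$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
By (i), for each $A$ there is a point $v(A)$ that lies in $K(x,y)$ whenever $x\in X$, $Ax$ is $(i,\theta)$-good, and $y$ is in block $i$. In case (b) take $\|v(A)\|\leq1$. We work in the span $V_0$ of these points. Fix $x$, and let $K_i$ be the convex hull of the points $v(A)$ for which $Ax$ is $(i,\theta)$-good.

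Suppose first that no $K_i$ is empty. Since $nh>\ell$, condition (ii) shows that the compact convex set $K_1\times\cdots\times K_n$ has distance $\delta>0$ from the diagonal of $V_0^n$. In case (b), $\delta\geq\beta$. Let $(b_1,\ldots,b_n)$ be the unit vector pointing along a shortest segment from the diagonal to this set, and let $c_i=\min_{v\in K_i}\ip{b_i}v$. Then $\sum_ib_i=0$ and $\sum_ic_i=\delta$. Put
\[\psi(A)=\tfrac1{\sqrt2}\bigl(v(A),1\bigr),\qquad u_i(x)=\tfrac1{\sqrt2}\bigl(b_i,\ \delta/n-c_i\bigr).\]
Then $\sum_iu_i(x)=0$, and $p_i\geq\delta/(2n)$ on good pairs. In case (b) we have $|c_i|\leq\|b_i\|$, so $\sum_i(\delta/n-c_i)^2\leq\sum_ic_i^2\leq1$ and all the norms are at most $1$.

If some $K_j$ is empty, put instead $u_i(x)=\frac1{\sqrt2}(0,\ 1/n-1[i=j])$. These vectors sum to zero, and $p_i=1/(2n)$ on good pairs. This proves (b), and rescaling proves the general claim.

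For (a), regard the vectors as elements of $\R^{N+1}$ and perturb the $\psi(A)$ into general position. This preserves the finitely many strict inequalities and the identity $\sum_iu_i(x)=0$. Apply Forster's map $T$ to the $\psi(A)$ and normalize them. Apply $(T^{-1})^\top$ to the $u_i(x)$. For each $x$ these vectors are not all zero, so we can rescale them by a common positive factor to get $\sum_i\|u_i(x)\|^2=1$. Signs are unchanged, and (a) follows.
\end{proof}

Since $|p_i|\leq1$, we have $p_i^2\leq p_i$ on good pairs. Also, $p_i^2=\ip{\psi\otimes\psi}{u_i\otimes u_i}$ is again an inner product of vectors of norm at most $1$. We use these two facts in both lower bounds.

\subsection{No Margin}

The next lemma is where $k=2$ differs from $k=1$. Let $C_i\subset\R^n$ be the open cone of vectors that have no zero coordinate, a positive $i$th coordinate, and at most one other positive coordinate. For $\alpha\in\mathbb Z_{\geq0}^n$ write $s^\alpha=\prod_js_j^{\alpha_j}$, with $0^0=1$.

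For every $\alpha$ and $i$ there is a sign vector $\sigma=\sigma(\alpha,i)\in\{\pm1\}^n\cap C_i$ with $\sigma^\alpha=1$. Indeed, start with $\sigma_i=1$ and $\sigma_j=-1$ for $j\neq i$. If $\sigma^\alpha=-1$, flip one coordinate $j\neq i$ for which $\alpha_j$ is odd.

\begin{lemma}\label{lem:poly}
If real polynomials $P_1,\ldots,P_n$ sum to zero and $P_i\geq0$ on $C_i$ for each $i$, then all of them are zero.
\end{lemma}

\begin{proof}
Otherwise, let $\alpha$ be the lexicographically largest exponent that appears in any of them, and let the integer $B$ exceed all their degrees. Evaluate $P_i(s)/s^\alpha$ at the point $s\in C_i$ with $s_j=\sigma(\alpha,i)_j\,t^{B^{n-j}}$. The value is nonnegative, and as $t\to\infty$ it tends to the coefficient of $s^\alpha$ in $P_i$. These $n$ nonnegative coefficients sum to zero, so they all vanish, a contradiction.
\end{proof}

The functions $p_i$ are not polynomials. However, averaging them over the level sets of $Ax$ produces smooth functions, to whose Taylor expansions the lemma applies. The smoothness comes from Fourier decay, as in the study of distance measures~\cite{MS}.

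\begin{proof}[Proof of Theorem~\ref{thm:nomargin}]
The assumptions give $n\leq6cd$ and $d\geq1/c$, so we may assume that $d$ is large and $n/d$ is small. Suppose there is a model of finite dimension $N$. Let $A\in\R^{n\times d}$ and $x\in\R^d$ have independent standard Gaussian entries.

\medskip\noindent\emph{Step 1: discretization.}
Split $\R$ into $m$ intervals of equal Gaussian measure, and round each entry of $A$ and $x$ to a fixed point of its interval. The rounded $A$ and $x$ are uniform on finite sets, which we scale into the unit balls. Choose $\theta>0$ so small that, on these finite sets, $Ax\in C_i$ implies that $Ax$ is $(i,\theta)$-good. For large $m$ apply Lemma~\ref{lem:linear}(a), and let $p_i^{(m)}(A,x)$ be the value of $p_i$ at the rounded pair.

The functions $p_i^{(m)}$ and $(p_i^{(m)})^2$ are bounded by $1$. Along a subsequence they converge weakly in $L^2$ to functions $f_i$ and $g_i$. The limits satisfy, almost surely,
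\begin{equation}\label{eq:limits}
\sum_if_i=0,\qquad0\leq g_i\leq1,\qquad\sum_i\E g_i=\frac1{N+1},\qquad g_i\leq f_i\ \text{ on }\{Ax\in C_i\}.
\end{equation}
For the last property, note that the rounded entries converge pointwise and $C_i$ is an open cone. So on $\{Ax\in C_i\}$ the positive part of $(p_i^{(m)})^2-p_i^{(m)}$ tends to zero pointwise, and hence in $L^1$.

\medskip\noindent\emph{Step 2: smoothness.}
For measurable vector-valued functions $a(A)$ and $b(x)$ of norm at most $1$, we claim that
\begin{equation}\label{eq:decay}
\Bigl|\E\bigl[\ip{a(A)}{b(x)}\,e^{\mathrm i\,\xi\cdot Ax}\bigr]\Bigr|\leq\min\{1,\|\xi\|^{-d/2}\}\qquad(\xi\in\R^n).
\end{equation}
Let $\lambda=\|\xi\|>0$. Then $\xi\cdot Ax=\lambda\,z\cdot x$, where $z=A^\top\xi/\lambda$ is a standard Gaussian vector. Replace $a$ by $\E[a\mid z]$, and let $\varphi$ be the Gaussian density on $\R^d$. By Plancherel's theorem and Cauchy--Schwarz,
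\[\Bigl|\iint\ip{a(z)\varphi(z)}{b(x)\varphi(x)}\,e^{\mathrm i\lambda z\cdot x}\,dz\,dx\Bigr|\leq\Bigl(\frac{2\pi}\lambda\Bigr)^{d/2}\int\varphi^2=(2\lambda)^{-d/2}.\]
This proves~\eqref{eq:decay}. The bound applies to $p_i^{(m)}$ and to its square, and it passes to the weak limits $f_i$ and $g_i$.

Let $r=\lfloor d/4\rfloor$, and let $v_n\leq(2\pi e/n)^{n/2}$ be the volume of the unit ball in $\R^n$. Since $n\leq d/8$,
\[\int_{\R^n}\|\xi\|^r\min\{1,\|\xi\|^{-d/2}\}\,d\xi=nv_n\Bigl(\frac1{r+n}+\frac1{d/2-r-n}\Bigr)\leq2v_n.\]
By Fourier inversion, the measures $B\mapsto\E[f_i\,1[Ax\in B]]$ and $B\mapsto\E[g_i\,1[Ax\in B]]$ on $\R^n$ have densities $F_i$ and $G_i$ of class $C^r$. Their $r$th derivatives along unit directions are at most $2v_n(2\pi)^{-n}$ in absolute value. By~\eqref{eq:limits} and continuity, $\sum_iF_i=0$ everywhere and $0\leq G_i\leq F_i$ on $C_i$.

\medskip\noindent\emph{Step 3: vanishing at the origin.}
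Suppose some $F_i$ has a nonzero Taylor term of degree less than $r$ at the origin. Let $j$ be the least such degree over all $i$, and let $P_i$ be the homogeneous term of degree $j$ of $F_i$. Then $\sum_iP_i=0$, and $P_i(s)=\lim_{t\downarrow0}t^{-j}F_i(ts)\geq0$ on $C_i$. This contradicts Lemma~\ref{lem:poly}.

Hence $F_i(s)=O(\|s\|^r)$, and so $G_i(s)=O(\|s\|^r)$ on $C_i$. As $C_i$ is an open cone, all Taylor terms of $G_i$ of degree less than $r$ vanish identically. Taylor's theorem now gives, for \emph{every} $s\in\R^n$,
\[G_i(s)\leq2v_n(2\pi)^{-n}\,\|s\|^r/r!\,.\]

\medskip\noindent\emph{Step 4: integration.}
Let $R=r/20\geq d/100$. Then
\[\int_{\|s\|\leq R}G_i\leq2\Bigl(\frac{eR}n\Bigr)^n\Bigl(\frac{eR}r\Bigr)^r\leq2e^R\Bigl(\frac e{20}\Bigr)^r\leq2e^{-r}.\]
Since $g_i\leq1$, the rest of the integral of $G_i$ is at most $\Pr[\|Ax\|>R]$. Write $Ax=\|x\|\zeta$, where $\zeta$ is a standard Gaussian vector in $\R^n$. Using $\E e^{\|\zeta\|^2/4}=2^{n/2}$ and the same identity for $x$,
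\[\Pr[\|Ax\|>R]\leq\Pr[\|x\|^2>4d]+\Pr\bigl[\|\zeta\|^2>\tfrac d{40000}\bigr]\leq2^{d/2}e^{-d}+2^{n/2}e^{-d/160000}.\]
Thus $\frac1{N+1}=\sum_i\int G_i\leq e^{-c'd}$ for an absolute constant $c'>0$, once $c$ is small enough. Decreasing $c$ further gives $N\geq2^{cd}$.
\end{proof}

\subsection{Below the Threshold}

With a margin we cannot pass to arbitrarily small scales, so we need a quantitative dual form of Lemma~\ref{lem:poly}. Geometrically spaced scales are a standard tool in degree bounds for intersections of halfspaces~\cite{OS,She,BMT}. What matters here is that the range of scales is only \emph{linear} in $n$. Together with a factor $\sqrt n$ from the Frobenius norm, this produces the exponent $2/3$.

\begin{lemma}[Matching Moments]\label{lem:moments}
Let $D\geq1$ be an integer and let $q=21D$. There are finitely supported probability measures $\mu_0,\mu_1,\ldots,\mu_n$ on $\{s\in\R^n:\|s\|_1\leq2nq^{2D}\}$ such that:
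\begin{enumerate}
\item they have the same moments up to degree $D$;
\item $\mu_0(\{0\})\geq1/2$;
\item for $i\geq1$, every $s$ in the support of $\mu_i$ has $s_i\geq1$ and at most one other positive coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
We use one atom per monomial, arranged so that each moment is dominated by its own atom. Let $I=\{\alpha\in\mathbb Z_{\geq0}^n:\sum_j\alpha_j\leq D\}$. For $\nu\in I$ and $0\leq i\leq n$, define a weight and a point by
\[\omega(\nu)=\prod_{j:\,\nu_j\geq1}\frac{q^{-\nu_j^2}}n,\qquad
s(\nu,i)_j=\begin{cases}\sigma(\nu,i)_j\,nq^{2\nu_j}&\text{if }\nu_j\geq1,\\1[j=i]&\text{if }\nu_j=0,\end{cases}\]
where $\sigma(\nu,0)$ is the all-ones vector. These points have $\ell_1$ norm at most $1+nq^{2D}$, and for $i\geq1$ they satisfy the third requirement. Consider the $I\times I$ matrices
\[M_i(\alpha,\nu)=\frac{\omega(\nu)\,s(\nu,i)^\alpha}{\omega(\alpha)\,s(\alpha,0)^\alpha}.\]
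Their diagonal entries equal $1$, since $\sigma(\alpha,i)^\alpha=1$. Each entry is a product of one factor per coordinate. With $a=\alpha_j$ and $b=\nu_j$, the absolute value of the $j$th factor is
\[\begin{cases}
1&\text{if }a=b=0,\\
q^{-b^2}/n&\text{if }a=0<b,\\
q^{a^2-b^2}q^{2ab-2a^2}=q^{-(a-b)^2}&\text{if }a,b\geq1,\\
\text{at most }n^{1-a}q^{-a^2}\leq q^{-(a-b)^2}&\text{if }b=0<a.
\end{cases}\]
At most $D$ coordinates of $\alpha$ are nonzero, so
\[\sum_\nu|M_i(\alpha,\nu)|\leq\Bigl(1+\frac1{n(q-1)}\Bigr)^n\Bigl(1+\frac2{q-1}\Bigr)^D\leq e^{3/20}<\frac54.\]
Thus $M_i-\mathrm{Id}$ has norm at most $1/4$ as an operator on $\ell_\infty$.

The matrix $M_0$ is nonnegative, so the entries of $t=M_0\mathbf1$ lie in $[1,5/4]$. Put $c^{(i)}=M_i^{-1}t$. Then $\|c^{(i)}\|_\infty\leq5/3$, and each entry of $c^{(i)}=t-(M_i-\mathrm{Id})c^{(i)}$ is at least $1-5/12>0$. Let $\mu_i$ give mass $c^{(i)}_\nu\omega(\nu)/t_0$ to $s(\nu,i)$. Its $\alpha$th moment is $\omega(\alpha)s(\alpha,0)^\alpha t_\alpha/t_0$. This does not depend on $i$, and it equals $1$ for $\alpha=0$. Finally $c^{(0)}=\mathbf1$, so $\mu_0(\{0\})=1/t_0\geq4/5$.
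\end{proof}

We now plant these distributions as correlations between the rows of $A$ and the instance. Combining a spectral bound of this kind with Forster's theorem follows Razborov and Sherstov~\cite{RS}. Passing to $p_i^2$ lets us require smoothness only of the auxiliary measure $\mu_0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: parameters.}
Since $\Delta>1$ and $\ell\geq k$, we have $\ell^\star=(k/\gamma)^{2/3}$ and $\Delta\leq\gamma^{-2/3}$. For large $\Delta_0$ it follows that $\gamma$ is small and $n\leq6\ell/k\leq\gamma^{-2/3}$. Let $D$ be the largest integer with $36q^{3D}\leq\Delta^{3/2}$, where $q=21D$. Put
\[\tau=\frac1{2nq^{3D}},\qquad\theta=\frac\tau{2\sqrt n},\qquad\eta=q^{-D^2}.\]
Then $\ln(1/\eta)=\Theta(\ln^2\Delta/\ln\ln\Delta)$, so it suffices to show that the size is at least $\gamma^2/\eta$. We have $n^{3/2}h^{1/2}=(nh)^{3/2}/h\leq9\ell^{3/2}/k=9/(\gamma\Delta^{3/2})$. Hence
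\[\frac\theta{\sqrt h}=\frac1{4n^{3/2}h^{1/2}q^{3D}}\geq\frac{\gamma\Delta^{3/2}}{36q^{3D}}\geq\gamma.\]
So Lemma~\ref{lem:linear} applies. We use it on the matrices $A=a/\sqrt{nd}$ with $a\in\{\pm1\}^{n\times d}$, and the instances $x=z/\sqrt d$ with $z\in\{\pm1\}^d$.

\medskip\noindent\emph{Step 2: planted distributions.}
For $\rho\in\R^n$ with $\|\rho\|_1\leq1$, let $Q^\rho$ be the distribution of $(a,z)$ whose density with respect to the uniform distribution is
\[\prod_{t=1}^d\Bigl(1+z_t\sum_{j=1}^n\rho_ja_{jt}\Bigr).\]
For $0\leq i\leq n$ let $Q_i$ be the average of $Q^{\tau s}$ over $s\sim\mu_i$. All the vectors $\rho=\tau s$ that occur satisfy $\|\rho\|_2\leq\|\rho\|_1\leq q^{-D}$. Since $\mu_0(\{0\})\geq1/2$, the distribution $Q_0$ is pointwise at least half the uniform distribution.

Under $Q^\rho$, for each $j$ the signs $a_{jt}z_t$ are independent with mean $\rho_j$. By Hoeffding's inequality, all $n$ of their averages are within $\tau/4$ of their means, except with probability $2ne^{-d\tau^2/32}$. This is at most $\eta$, because $\tau\geq\gamma$, $d\geq\gamma^{-3}$ and $\ln(1/\eta)=O(\ln^2(1/\gamma))$. These averages are the coordinates of $\sqrt n\,Ax$. So for $i\geq1$,
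\begin{equation}\label{eq:good}
Q_i\bigl[Ax\text{ is $(i,\theta)$-good}\bigr]\geq1-\eta.
\end{equation}

\medskip\noindent\emph{Step 3: bilinear forms cannot tell them apart.}
For real functions $f(a)$ and $g(z)$, expanding the density gives
\[\E_{Q^\rho}[fg]=\sum_{S\subseteq[d]}\hat g(S)\sum_{\pi:S\to[n]}\hat f(\pi)\prod_{t\in S}\rho_{\pi(t)}.\]
Here $\hat g(S)$ and $\hat f(\pi)$ are the Fourier coefficients of the characters $\prod_{t\in S}z_t$ and $\prod_{t\in S}a_{\pi(t)t}$. Distinct maps $\pi$ give distinct characters. The terms with $|S|\leq D$ form a polynomial of degree at most $D$ in $\rho$, so their average is the same under all the $\mu_i$. Since $\sum_\pi\prod_t\rho_{\pi(t)}^2=\|\rho\|_2^{2|S|}$, Cauchy--Schwarz and Parseval's identity bound the remaining terms by $\|\rho\|_2^{D+1}\|f\|_2\|g\|_2$, with norms taken under the uniform distribution.

Now let $f$ and $g$ be vector-valued with norm at most $1$. Summing over coordinates and applying Cauchy--Schwarz once more gives
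\begin{equation}\label{eq:close}
\bigl|\E_{Q_i}\ip fg-\E_{Q_0}\ip fg\bigr|\leq2q^{-D(D+1)}\leq\eta.
\end{equation}
This applies to both $p_i$ and $p_i^2$.

\medskip\noindent\emph{Step 4: dimension.}
Suppose the model has finite dimension $N$. If $N\geq2^{nd}$ we are done, so we may use Lemma~\ref{lem:linear}(a). The function $p_i^2-p_i$ is nonpositive on good pairs and at most $2$ elsewhere. By~\eqref{eq:good} and~\eqref{eq:close}, $\E_{Q_0}[p_i^2-p_i]\leq4\eta$. Sum over $i$ and use $\sum_ip_i=0$:
\[\frac1{2(N+1)}\leq\E_{Q_0}\sum_ip_i^2\leq4n\eta.\]
Also $N\geq1$, because at a unit instance every label is accepted by some $W$, and $L>\ell$. Hence $N\geq1/(16n\eta)\geq\gamma^2/\eta$.

\medskip\noindent\emph{Step 5: margin.}
Suppose the model has margin $\beta$, and use Lemma~\ref{lem:linear}(b). By~\eqref{eq:good} and~\eqref{eq:close}, $\E_{Q_0}p_i\geq\frac\beta{2n}-3\eta$ for every $i\geq1$. The left-hand sides sum to zero, so $\beta\leq6n\eta$. Hence $\beta^{-2}\geq\gamma^2/\eta$.
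\end{proof}

\subsection{Proofs of Proposition~\ref{prop:quasi} and Corollary~\ref{cor:surrogate}}

\begin{proof}[Proof of Proposition~\ref{prop:quasi}]
We use Newman's rational approximation~\cite{New}, as in~\cite{BRS,KS}. Let $J=\lceil\log_2(2/\gamma)\rceil$ and
\[H(t)=\prod_{i=0}^J(t+2^{1-i})^{2k},\qquad\chi(t)=\frac{H(t)}{H(t)+H(-t)}\in[0,1].\]
The denominator is always positive, and $\chi(t)\geq1/2$ for $t\geq0$. For $t\in[\gamma,2]$, some $b=2^{1-i}$ satisfies $|t-b|\leq(t+b)/3$, so $\chi(-t)\leq9^{-k}$.

Fix $x$ and a set $B$ of $k+1$ labels. For $y\in B$ let $\pi_y=\prod_{j\in B\setminus\{y\}}\chi((w_j-w_y)\cdot x)$, and let $\bar\pi$ be the average of these numbers. The lowest scoring label in $B$ has $\pi_y\geq2^{-k}$. An accepted label has $\pi_y\leq9^{-k}<2^{-k}/(k+1)\leq\bar\pi$. Multiply $\bar\pi-\pi_y$ by the product of all the denominators. This gives polynomials $p_y(W)$ of degree $O(k^3J)$ that sum to zero, with $p_y(W)>0$ whenever $W$ accepts $(x,y)$.

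Let $\psi(W)$ list all monomials in the entries of $W$ up to this degree. Let $K(x,y)$ be the convex hull of $\{\psi(W):W\text{ accepts }(x,y)\}$. Condition (i) is immediate. Each $p_y$ defines a linear functional that is positive on $K(x,y)$, and these functionals sum to zero. So the sets $K(x,y)$ with $y\in B$ have no common point, which is (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:surrogate}]
Since $\Phi$ is balanced, there are subgradients $g_y$ of $\Phi(\cdot,y)$ at $0$ with $\sum_yg_y=0$. In the space of pairs $(U,b)\in\R^{L\times N}\times\R^L$ with $\sum_yb_y=0$, let
\[K(x,y)=\{(U,b):g_y\cdot U\varphi(x)+b_y<0\}.\]
These sets satisfy (ii) with $\ell=L-1$. By Theorem~\ref{thm:nomargin} or~\ref{thm:lower}, condition (i) fails for some sequence in $\Pat_{2,\gamma}$. By Gordan's theorem, a convex combination of the corresponding linear functionals is zero. Regard this combination as a distribution on examples. The vanishing of its $b$-part says that the label is uniform. The vanishing of its $U$-part says that $\E[g_y\varphi(x)^\top]=0$, and this matrix is a subgradient of the risk at $U=0$.
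\end{proof}

\subsection{General Learners}

The polynomial below is of the kind used to prove hardness of learning halfspaces with noise~\cite{Dan,DKMR,Tie}. We give each label its own copy. Its errors then only create additional acceptable labels, and the data remain realizable.

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $\varepsilon=\delta/4$. For large $N$ put $m=\lceil N^{1-\varepsilon}\rceil$ and
\[k=\lceil N^{2\varepsilon}\rceil,\qquad L=\lfloor e^{m^2/(3N)}\rfloor,\qquad d=L(N+2)^{4m},\qquad\gamma=L^{-2}(8N^2)^{-4m}.\]
Then $\ln(1/\gamma)=\Theta(m\ln N)$, and the required relations between the parameters hold. Use Assumption~\ref{ass:lwe} with $b=1-\varepsilon/2$.

Represent a sample by its centered residues divided by $q$, a vector $c\in(-\frac12,\frac12)^{N+1}$, and let $t(c)=c\cdot(-s,1)$. For an LWE sample, $t(c)$ is within $1/8$ of an integer. \emph{Shifting} a sample means adding $(q-1)/2$ to its last entry modulo $q$. For a shifted LWE sample, $t(c)$ is within $1/8$ of an element of $\mathbb Z+\frac12$. Define
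\[g(t)=\prod_{i=-m}^{m-1}\bigl(t-i-\tfrac14\bigr)\bigl(t-i-\tfrac34\bigr).\]
Then $g(t(c))\geq8^{-4m}$ for every unshifted LWE sample, and $g(t(c))<0$ for every shifted one with $|t(c)|\leq m$. Each of the $4m$ factors is the inner product of $(c,1)$ with a vector of norm at most $N$ that depends only on $s$. Hence $g(t(c))=N^{8m}\ip w{\varphi(c)}$, where $\varphi(c)=((c,1)/N)^{\otimes4m}$ and $\|w\|,\|\varphi(c)\|\leq1$.

To generate an example, draw $y$ uniformly from $[L]$, take fresh samples $c_1,\ldots,c_L$, and shift all of them except $c_y$. Let $x=(\varphi(c_1),\ldots,\varphi(c_L))/L$.

Suppose the samples are LWE samples. Let $w_j$ equal $w/L$ on the $j$th block of coordinates and zero elsewhere. Then $y$ has score at least $\gamma$, and each $j\neq y$ has negative score unless $|t(c_j)|>m$. That requires $|a_j\cdot s|/q>m-\frac12$, where $a_j$ is written with centered residues. Given $s$ these events are independent, and each has probability at most $2e^{-m^2/N}$ by Hoeffding's inequality. So $W$ accepts $(x,y)$ except with probability $(2Le^{-m^2/N})^k\leq e^{-N/2}$.

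If instead the samples are uniform, then $y$ is independent of $x$. In each round any $\lfloor L/2\rfloor$-list learner then errs with probability at least $1/2$, given the past.

Suppose a learner has an integer mistake bound $M\geq1$, and that both $M$ and its time per round are polynomial in $1/\gamma$. Run it on $T=100M$ generated examples and test whether it makes at most $T/4$ mistakes. On LWE samples the test passes with probability at least $0.96-o(1)$, by Markov's inequality and since $Te^{-N/2}=o(1)$. On uniform samples it passes with probability at most $e^{-T/8}$. The running time is $2^{O(m\ln N)}\leq2^{N^b}$, contradicting Assumption~\ref{ass:lwe}.
\end{proof}

\section{Future Research}\label{sec:future}

\begin{enumerate}
\item For fixed $k$, can a non-convex polynomial-time learner use lists of size $\gamma^{-2/3+\varepsilon}$? Reaching $\ell=k=2$ would learn intersections of two halfspaces with a margin, so the list size gives a graded way to approach that problem.
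\item How does the size of the smallest model below the threshold grow with $k$? Theorem~\ref{thm:lower} and Proposition~\ref{prop:quasi} are close only when $k$ is small.
\item Without a margin, is there a convex model of polynomial dimension with lists of size $O(kd)$ when $L$ is much larger than $kd$?
\item Is the factor $\ln(2k)$ in the deterministic bound of Theorem~\ref{thm:mistakes} necessary? Can that bound be attained efficiently on $\Pat^{\rm sep}_{k,\gamma}$?
\end{enumerate}

\end{document}
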